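# The Average Price of Anarchy of Distributed Power Splitting for SWIPT in Dense Rayleigh Relay Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Jiang, Ma and Vucetic proposed a power splitting game for $N$ interfering two-hop links with energy harvesting relays. We determine how far its equilibrium sum-rate can be improved on average, as $N\to\infty$, when the source powers are fixed and equal. We assume independent Rayleigh fading, a positive semidefinite matrix of mean second-hop gains, and aggregate interference that is comparable on the two hops and grows faster than every power of $\ln N$.

Suppose that at every relay and destination the mean total gain is $\Lambda$ times the mean direct gain. With amplify-and-forward (AF) relays, the centralized optimum exceeds the equilibrium by the factor $(\frac14+o(1))\ln^2\Lambda$. With decode-and-forward (DF) relays, the factor tends to $1.214\ldots$. In both cases, a local admission test followed by the original game is asymptotically optimal. We also find the exact factor for unequal hops and for random mixtures of the two protocols. For the parallel array simulated by Chen et al., with fixed width and $N\to\infty$, the AF factor is $\Theta(\ln^2N)$ and the DF factor is at most $3+o(1)$.

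## I. Introduction

Simultaneous wireless information and power transfer (SWIPT) lets a receiver obtain data and energy from one signal [1]. A relay with no power supply can use it by splitting its input between a harvester and an information receiver [2]. When many relays share a band, the energy that one of them harvests becomes interference for the others.

Chen et al. [3] modeled this coupling as a game in which each link selects its relay's splitting ratio. They proved that the Nash equilibrium (NE) is unique for AF, DF and hybrid networks, and that best responses converge to it. In two-link simulations, the mean equilibrium sum-rate was close to the optimum, particularly at low and moderate interference. Their experiments with more links omit the optimum, which is the value of a non-convex program. Later work combined power splitting with interference alignment [4] and compared a related single-hop game with its optimum numerically [5]. Outage in large SWIPT networks was studied in [6].

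The closest analytical results concern other networks. Ebrahimi, Maddah-Ali and Khandani [7] showed that $N$ single-hop links with i.i.d. Rayleigh fading and on-off powers have optimal throughput $(1+o(1))\ln N$, attained by a threshold rule. Abouei et al. [8] allowed each power to be a function of the link's own direct gain. Cui et al. [9] obtained throughput $\Theta(\ln N)$ over two hops by scheduling sources and destinations at fixed powers. Mean-field limits of single-hop power control games, including welfare comparisons, appear in [10], [11]. None of these covers the benchmark of [3], where all sources transmit and the relay powers vary continuously as functions of the entire channel state.

This paper asks: *with many links, how much larger can the mean sum-rate be under any choice of splitting ratios than at the NE?* For the dense Rayleigh networks defined in Section II, the contributions are the following. A network is called regular if, on each hop, all links see the same mean aggregate interference.

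- For AF relays, we prove that the NE loses an unbounded factor on average. In regular networks we find its exact asymptotic value.
- For DF relays, we prove that the factor is bounded. In regular DF and hybrid networks we find its limit.
- In regular networks, we show that one local test per relay recovers the whole loss to first order. Global channel knowledge gives no further first-order gain.

Threshold activation and the union bound over active sets are taken from [7], and the equilibrium analysis uses the monotone iterations of Yates [12]. The main new tool is Lemma 1, which controls all continuous power profiles at once. It eliminates the powers by pairing opposite cross links, as in the geometric symmetrization of nonnegative matrices [13].

Section II gives the model. Sections III and IV treat pure and hybrid networks. Section V evaluates the limits, and Section VI concludes. Proofs are in the Appendix.

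## II. System Model

We use the model of [3]. Each of the $N$ sources transmits with power $P$. Relay $i$ harvests a fraction $\rho_i\in[0,1]$ of its received power, with efficiency $\eta$, and spends it on forwarding. The channel from source $j$ to relay $i$ is $g_{ji}$, and that from relay $j$ to destination $i$ is $h_{ji}$. The noise power is $\sigma^2$. Interference is treated as noise, and rates are in nats.

Write
$$P|g_{ji}|^2/\sigma^2=AF_{ij}\xi_{ji},\qquad \eta|h_{ji}|^2=HK_{ij}\zeta_{ji},$$
where all $\xi_{ji},\zeta_{ji}$ are independent exponential variables of mean one. The constants $A,H>0$ are fixed. The deterministic matrices $F,K$ have unit diagonals and entries in $[0,1]$. Put $a_i=\xi_{ii}$, $b_i=\zeta_{ii}$ and $B=AH$.

### A. AF and DF Relaying

The normalized power of relay $i$ is $q_i=H\rho_i(X_i+Y_i)$, where the quantities of [3] take the form
$$X_i=Aa_i,\quad Y_i=A\sum_{j\ne i}F_{ij}\xi_{ji},\quad Z_i=H(X_i+Y_i)b_i,\quad W_i=\sum_{j\ne i}K_{ij}\zeta_{ji}q_j .$$
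The signal-to-interference-plus-noise ratios (SINRs) of the two hops are
$$\gamma_{i,1}=\frac{(1-\rho_i)X_i}{(1-\rho_i)Y_i+1},\qquad \gamma_{i,2}=\frac{\rho_iZ_i}{W_i+1}=\frac{q_ib_i}{W_i+1}. \tag{1}$$
The rate of link $i$ is $u_i=\frac12\ln(1+\gamma_i)$, with
$$\gamma_i^{AF}=\frac{\gamma_{i,1}\gamma_{i,2}}{1+\gamma_{i,1}+\gamma_{i,2}},\qquad \gamma_i^{DF}=\min(\gamma_{i,1},\gamma_{i,2}). \tag{2}$$
Substituting (1) into (2) recovers the expressions in [3].

In the game, link $i$ chooses $\rho_i$ to maximize $u_i$. Let $U(\boldsymbol\rho)=\sum_iu_i$, and let $\boldsymbol\rho^*$ be the NE. Define
$$\bar U_{NE}=\mathbb E\,U(\boldsymbol\rho^*),\qquad \bar U_{OPT}=\mathbb E\max_{\boldsymbol\rho\in[0,1]^N}U(\boldsymbol\rho),\qquad \Pi=\frac{\bar U_{OPT}}{\bar U_{NE}}.$$
The ratio $\Pi$ is an average-case version of the price of anarchy [14]. The maximizer knows every channel realization.

### B. Dense Networks

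Let $r_i$ and $k_i$ be the row sums of $F$ and $K$. Put
$$\Lambda_1=\max_ir_i,\qquad \Lambda_2=\max_ik_i,\qquad \nu_i=\sum_jK_{ij}r_j,\qquad \ell=\ln N .$$

**Definition 1.** A sequence of networks with $N\to\infty$ is *dense* if:

1. $K$ is symmetric and positive semidefinite;
2. for a constant $\beta\ge1$, all $i$ satisfy $r_i\ge\Lambda_1/\beta$ and $k_i\ge\Lambda_2/\beta$;
3. $\Lambda_1/\Lambda_2\to c\in(0,\infty)$ and $\ln\Lambda_2/\ln\ln N\to\infty$.

It is *regular* if $\beta=1$.

All networks below are dense. Note that $\Lambda_1,\Lambda_2\le N$ and $\Lambda_1\Lambda_2/\beta^2\le\nu_i\le\Lambda_1\Lambda_2$. Here are three examples.

*Uniform coupling.* The choice $F=K=(1-\delta)I+\delta\mathbf 1\mathbf 1^T$ is regular with $c=1$. One may fix $\delta\in(0,1]$. One may also take $\delta=N^{-1/2}$, so that the coupling between any two links vanishes.

*The array of [3].* Parallel unit-length links are equally spaced across a fixed width, with relays at the midpoints. For lateral distances $d_{ij}$ and path loss exponent $\tau$,
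$$F_{ij}=K_{ij}=(1+4d_{ij}^2)^{-\tau/2}.$$
This is a positive mixture of Gaussian kernels, so it is positive semidefinite. The entries decrease with $|i-j|$, so every row sum lies between the first row sum and twice that sum. Hence the array is dense with $\beta=2$, $c=1$ and $\Lambda_2=\Theta(N)$.

*A ring.* Spacing the same links equally around a fixed cylinder gives a regular network. Moving the relays away from the midpoints gives other values of $c$.

We write $x\sim y$ for $x=(1+o(1))y$. A statement holds *typically* if it holds with probability $1-O(N^{-6})$. The error terms in such statements are deterministic and uniform over links and profiles.

## III. Limits of Distributed Power Splitting for Pure Networks

We use the following facts about the game.

**Theorem 1** ([3, Lemmas 1 and 2, Propositions 2–4, Section IV]). *The best response of an AF link satisfies*
$$\Big(\frac{\rho_i}{1-\rho_i}\Big)^2=\frac{X_i+Y_i+1}{1+Z_i/(W_i+1)}. \tag{3}$$
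*That of a DF link is the unique solution of $\gamma_{i,1}=\gamma_{i,2}$. Both lie in $(0,1)$ and are nondecreasing in $W_i$. For any assignment of protocols, the best response map is standard in the sense of [12]. It has a unique fixed point, which is the NE, and its iterates converge to that point from every initial profile.*

Fixing some ratios at zero leaves a standard map on the remaining coordinates. Theorem 1 therefore also holds for the game among any subset of the links.

### A. A Constraint on Every Profile

A central controller can use very unequal powers, and it can select relays whose mutual channels happen to be weak. We therefore cannot replace the second-hop interference by its mean. The next lemma limits the combined benefit of these choices.

**Lemma 1.** *There is a constant $C$ such that, typically, the following holds simultaneously for every profile $\boldsymbol\rho$, every nonempty set $\mathcal S\subseteq\{i:\gamma_{i,2}\ge N^{-3}\}$, and all numbers $w_i\in[N^{-7},1]$ and $z_i\in[N^{-7},N^7]$. With all sums taken over $\mathcal S$, $w=\sum_iw_i$ and $m_{ij}=\min(w_i,w_j)$,*
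$$\sum_iw_i(a_i+b_i)+\sum_{i\ne j}m_{ij}\ln\Big(1+\frac{K_{ij}\sqrt{z_iz_j}}{m_{ij}}\Big)\le e^{2/\ell}\sum_i\frac{z_ib_i}{\gamma_{i,2}}+w\Big(\ln\frac Nw+C\ln\ell\Big)+7\ell. \tag{4}$$

*Proof:* See Appendix B.

Sums over $i\ne j$ run over ordered pairs. Since the statement is simultaneous, $w_i$ and $z_i$ may depend on the channels. The AF and DF converses use two different choices of them.

### B. The AF Network

**Proposition 1.** *In a dense AF network, $\bar U_{NE}\sim\sum_i1/(2\nu_i)$ and*
$$(1-o(1))\frac{\ln^2\Lambda_2}{4}\le\Pi\le(\beta^3+o(1))\frac{\ln^2\Lambda_2}{4}.$$
*In particular, if the network is regular,*
$$\bar U_{NE}\sim\frac{N}{2\Lambda_1\Lambda_2},\qquad \bar U_{OPT}\sim\frac{N\ln^2\Lambda_2}{8\Lambda_1\Lambda_2}.$$

*Proof:* See Appendix C.

For the array of [3], this places $\Pi$ between $(\frac14-o(1))\ln^2N$ and $(2+o(1))\ln^2N$.

The loss comes from the splitter. It attenuates the first-hop interference along with the signal, so harvesting costs a link almost nothing in a dense network. Every AF relay then harvests almost all of its input, however poor its own channels are.

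### C. The DF Network

Let $E_1(t)=\int_t^\infty x^{-1}e^{-x}dx$. This function decreases from $\infty$ to $0$ on $(0,\infty)$.

**Proposition 2.** *In a regular dense DF network, let $t$ solve $E_1(t)=c$. Then*
$$\bar U_{NE}\sim\frac{N(1-e^{-c})}{2\Lambda_1},\qquad \bar U_{OPT}\sim\frac{Ne^{-t}}{2\Lambda_1},\qquad \Pi\to\frac{e^{-t}}{1-e^{-c}}.$$
*In every dense DF network, $\limsup\Pi\le1+\beta^2/c$. If also $F=K$, then $\limsup\Pi\le1+\beta$.*

*Proof:* See Appendix D.

A DF relay stops raising its power once its two hops are balanced. In a regular network with $c=1$, the NE retains about $82.4\%$ of the optimum. This fraction does not depend on the source power, the harvesting efficiency or the path loss law.

### D. Distributed Algorithm

*1) Algorithm Description:* The following rule silences some relays before the game is played.

> **Algorithm 1: Power splitting with local admission**
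>
> 1. In an AF network, admit link $i$ if $\min(a_i,b_i)\ge\frac12\ln(\Lambda_2/\ell^3)$. In a DF network, admit it if $b_i\ge t$, where $E_1(t)=c$.
> 2. Fix $\rho_i=0$ for all other links. Their sources continue to transmit.
> 3. Let the admitted links iterate the best responses of [3].

Let $\bar U_{ALG}$ be the mean sum-rate at the limit of this iteration.

**Proposition 3.** *In every dense AF network, $\bar U_{ALG}\sim\frac14(\ln^2\Lambda_2)\,\bar U_{NE}$. In a regular dense AF or DF network, $\bar U_{ALG}\sim\bar U_{OPT}$.*

*Proof:* See Appendices C and D.

*2) Implementation Discussion:* The test uses the two direct gains, which the relay already measures in [3]. The thresholds depend only on $N$ and the channel statistics, and can be set in advance. The links exchange no messages about channel realizations.

## IV. Extension to Hybrid Networks

Now let each relay use DF with a fixed probability $\theta\in(0,1]$ and AF otherwise, independently of the other relays and of the channels. Expectations include this assignment, which the controller cannot change.

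**Proposition 4.** *In a regular dense hybrid network, define $s,t>0$ by*
$$(1-\theta)s+\theta\ln(1+s)=c,\qquad \theta E_1(t)=c. \tag{5}$$
*Then*
$$\bar U_{NE}\sim\frac{\theta N}{2\Lambda_1}\cdot\frac{s}{1+s},\qquad \bar U_{OPT}\sim\frac{\theta N}{2\Lambda_1}\,e^{-t}.$$
*Admitting only the DF links with $b_i\ge t$ and letting them play the game attains $(1-o(1))\bar U_{OPT}$.*

*Proof:* See Appendix D.

Thus any fixed positive share of DF relays keeps $\Pi$ bounded. As $\theta\downarrow0$, the limit of $\Pi$ tends to $1+1/c$, although $\Pi$ diverges when $\theta=0$.

## V. Numerical Results

The table evaluates the limits for regular networks. It contains no simulation data. Sum-rates are in units of $\theta N/(2\Lambda_1)$.

| $c$ | $\theta$ | Threshold $t$ | NE | Optimum | $\lim\Pi$ |
|---|---|---|---|---|---|
| 1/2 | 1 | 0.553 | 0.393 | 0.575 | 1.46 |
| 1 | 1 | 0.265 | 0.632 | 0.767 | 1.21 |
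| 2 | 1 | 0.082 | 0.865 | 0.921 | 1.07 |
| 1 | 1/2 | 0.082 | 0.547 | 0.921 | 1.68 |

The multi-link experiments of [3] compare the NE with ratios drawn independently and uniformly from $[0,1]$. Let $\bar U_{RND}$ be the mean sum-rate of that scheme.

**Corollary 1.** *In a dense AF network, $\bar U_{RND}\sim\bar U_{NE}$. In a regular dense DF network,*
$$\bar U_{RND}\sim\frac N{2\Lambda_1}\Big(1-\frac{\ln(1+2c)}{2c}\Big).$$

*Proof:* See Appendix E.

So the AF game has no first-order advantage over random splitting, while the DF game gains about $40\%$ in regular networks with $c=1$. This agrees with the observation in [3] that the game helps DF networks more.

The AF estimates converge slowly, because the proofs determine $\ln\Lambda_2$ only up to $O(\ln\ln N)$. They should not be read as predictions for a small number of links.

## VI. Conclusions

For regular dense Rayleigh networks with fixed source powers, we found the leading terms of the equilibrium and optimal mean sum-rates in the model of [3]. The AF equilibrium can be improved by a factor asymptotic to $\frac14\ln^2\Lambda_2$, and the DF and hybrid equilibria by explicit constants. Local admission attains these gains, and no choice of splitting ratios exceeds them to first order.

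The results concern large aggregate interference, so they are consistent with the two-link findings of [3]. For irregular networks, including the parallel array, we determined the order of $\Pi$ but not its leading constant.

## Appendix

### A. Preliminary Estimates

**Lemma 2.** *Let $f_j\in[0,1]$ and $\zeta_j$ be mutually independent random variables, with each $\zeta_j$ exponential of mean one. If $\mu=\sum_j\mathbb Ef_j$ and $0<\delta\le1$, then*
$$\Pr\Big\{\Big|\sum_jf_j\zeta_j-\mu\Big|\ge\delta\mu\Big\}\le2e^{-\delta^2\mu/8}.$$

*Proof:* For $|\lambda|\le\frac12$,
$$\mathbb Ee^{\lambda f_j\zeta_j}=\mathbb E(1-\lambda f_j)^{-1}\le\exp\big((\lambda+2\lambda^2)\mathbb Ef_j\big).$$
Apply Markov's inequality with $\lambda=\pm\delta/4$. ∎

Take $\delta=\ell^{-1/2}$. By a union bound, any $N$ such sums with means $\Omega(\ell^3)$ are typically all asymptotic to their means. By Definition 1, $\Lambda_1$ and $\Lambda_2$ eventually exceed every fixed power of $\ell$. Also $\Pr\{a_i>7\ell\}=\Pr\{b_i>7\ell\}=N^{-7}$. Hence, typically, for all links and profiles,
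$$a_i,b_i\le7\ell,\quad Y_i\sim Ar_i,\quad Z_i\sim Br_ib_i,\quad q_i\sim B\rho_ir_i,\quad q_i\le N^2. \tag{6}$$
Together with (1), this gives
$$\gamma_{i,1}\le(1+o(1))\frac{a_i}{r_i},\qquad\text{and}\qquad \gamma_{i,1}\sim\frac{a_i}{r_i}\ \text{ if }\ \frac1{1-\rho_i}=O(\sqrt{\Lambda_1}). \tag{7}$$

Exceptional events do not affect the expectations we compute. Indeed, $\max_{\boldsymbol\rho}U\le\frac A2\sum_ia_i$ has $L^2$ norm $O(N)$, as does each explicit sum with which we compare $U$ below. By Cauchy–Schwarz, an event of probability $O(N^{-6})$ contributes $O(N^{-2})$ to any of these means. All our leading terms are $\Omega(1/N)$. We may therefore take expectations in typical estimates of $U$.

Finally, Cauchy–Schwarz for the positive semidefinite matrix $K$ gives, for every vector $\mathbf x\ge0$,
$$\mathbf x^TK\mathbf x\ge\frac{(\mathbf 1^TK\mathbf x)^2}{\mathbf 1^TK\mathbf 1}\ge\frac{\Lambda_2}{\beta^2N}\Big(\sum_ix_i\Big)^2. \tag{8}$$

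### B. Proof of Lemma 1

*(1) A union bound.* Let
$$\Gamma=\{e^{n/\ell}:n\in\mathbb Z,\ |n|\le7\ell^2+1\}.$$
A *labeled set* is a set $\mathcal T$ of links with a triple $(\hat w_i,\hat z_i,\hat q_i)\in\Gamma^3$ attached to each member. For a labeled set, define
$$\hat m_{ij}=\min(\hat w_i,\hat w_j),\qquad \kappa_{ij}=\frac{K_{ij}\hat z_i\hat q_j}{\hat m_{ij}\hat q_i},$$
$$\Psi(\mathcal T)=\Big(1-\frac1\ell\Big)\sum_{i\in\mathcal T}(a_i+b_i)+\sum_{i\ne j\in\mathcal T}\big[\ln(1+\kappa_{ij})-\kappa_{ij}\zeta_{ji}\big].$$
Fix a labeled set of size $n$. The exponential variables in $\Psi$ are independent and $\mathbb E[(1+\kappa)e^{-\kappa\zeta}]=1$, so $\mathbb Ee^{\Psi}=\ell^{2n}$.

There are at most $(eN/n)^n|\Gamma|^{3n}$ labeled sets of size $n$. Put $C_0=\ln(2e\ell^2|\Gamma|^3)=O(\ln\ell)$. By Markov's inequality, outside an event of probability at most $\sum_{n\ge1}2^{-n}N^{-7}$, every labeled set satisfies
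$$\Psi(\mathcal T)\le|\mathcal T|\ln\frac N{|\mathcal T|}+C_0|\mathcal T|+7\ell. \tag{9}$$
This also holds for the empty set, with $0\ln(N/0)=0$. Assume (6) and (9) from now on.

*(2) Integration over level sets.* Take any data as in the lemma. For $i\in\mathcal S$ we have $q_i\ge\gamma_{i,2}/b_i\ge N^{-4}$ and $q_i\le N^2$. Label $\mathcal S$ by rounding $w_i,z_i,q_i$ up to $\Gamma$. Each number grows by a factor of at most $e^{1/\ell}$, and $\hat w_i\le1$.

Apply (9) to $\mathcal T_\lambda=\{i\in\mathcal S:\hat w_i>\lambda\}$ and integrate over $0<\lambda<1$. Link $i$ receives weight $\hat w_i$, and the pair $(i,j)$ receives weight $\hat m_{ij}$. Put $\hat w=\sum_i\hat w_i$. Since $x\ln(N/x)$ is concave, Jensen's inequality gives
$$\Big(1-\frac1\ell\Big)\sum_i\hat w_i(a_i+b_i)+\sum_{i\ne j}\hat m_{ij}\ln(1+\kappa_{ij})\le\sum_{i\ne j}\hat m_{ij}\kappa_{ij}\zeta_{ji}+\hat w\Big(\ln\frac N{\hat w}+C_0\Big)+7\ell. \tag{10}$$

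*(3) Elimination of the powers.* For each $i\in\mathcal S$,
$$\sum_{j\in\mathcal S\setminus\{i\}}\hat m_{ij}\kappa_{ij}\zeta_{ji}=\frac{\hat z_i}{\hat q_i}\sum_{j\in\mathcal S\setminus\{i\}}K_{ij}\zeta_{ji}\hat q_j\le e^{2/\ell}\frac{z_iW_i}{q_i}\le e^{2/\ell}\frac{z_ib_i}{\gamma_{i,2}}.$$
For each pair, $(1+\kappa_{ij})(1+\kappa_{ji})\ge(1+\sqrt{\kappa_{ij}\kappa_{ji}})^2$. The symmetry of $K$ gives
$$\sqrt{\kappa_{ij}\kappa_{ji}}=K_{ij}\sqrt{\hat z_i\hat z_j}/\hat m_{ij},$$
in which the powers have canceled. The function $m\ln(1+x/m)$ is nondecreasing in both $m$ and $x$. Hence the logarithmic sum in (10) is at least the one in (4).

By (6), the first term of (10) is at least $\sum_iw_i(a_i+b_i)-14w$. Finally, $w\le\hat w\le e^{1/\ell}w$ and $0\le\ln(N/w)\le8\ell$, so
$$\hat w\big(\ln(N/\hat w)+C_0\big)\le w\big(\ln(N/w)+O(\ln\ell)\big).$$
Substituting these bounds into (10) proves (4). ∎

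### C. Proof of Proposition 1 and the AF Part of Proposition 3

*(1) The equilibrium, with or without admission.* Let $t=0$ or $t=\frac12\ln(\Lambda_2/\ell^3)$. Let $\alpha_i$ be the indicator of $\min(a_i,b_i)\ge t$, and consider the game among the links with $\alpha_i=1$. The admission probability $p=e^{-2t}$ satisfies $p\Lambda_2\ge\ell^3$.

Let $\bar W_i$ be the value of $W_i$ at the profile $(\alpha_j)_j$. Apply Lemma 2 with $f_j=\alpha_jK_{ij}r_j/\Lambda_1$ for $j\ne i$. The mean is $p(\nu_i-r_i)/\Lambda_1=\Omega(\ell^3)$. Using (6), we typically have
$$\bar W_i\sim Bp\nu_i,\qquad \frac{Z_i}{\bar W_i}\sim\frac{r_ib_i}{p\nu_i}\le\frac{7\beta^2}{\ell^2}. \tag{11}$$

If no link is admitted, estimate (12) below is trivial. Otherwise let $i$ be the admitted link with the smallest equilibrium ratio. Then $W_i\ge\rho_i\bar W_i\ge\rho_iZ_i$, and (3) gives
$$\Big(\frac{\rho_i}{1-\rho_i}\Big)^2\ge\frac{Y_i}{1+1/\rho_i}\ge\frac{\rho_iY_i}2.$$
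Thus $(1-\rho_i)^2\le2/Y_i=o(1)$, so all admitted ratios tend to one uniformly.

It follows that $\gamma_{i,2}\sim r_ib_i/(p\nu_i)$ for every admitted link. Equation (3) also gives $1/(1-\rho_i)\le1+\sqrt{X_i+Y_i+1}$, so $\gamma_{i,1}\sim a_i/r_i$ by (7). Both SINRs are uniformly $o(1)$. Therefore, typically,
$$U\sim\sum_i\frac{\alpha_ia_ib_i}{2p\nu_i}. \tag{12}$$
Since $\mathbb E[\alpha_ia_ib_i]=(1+t)^2p$, the mean sum-rate is asymptotic to $(1+t)^2\sum_i1/(2\nu_i)$.

The choice $t=0$ gives the formula for $\bar U_{NE}$. The other choice has $1+t\sim\frac12\ln\Lambda_2$. It gives the formula for $\bar U_{ALG}$, and hence the lower bound on $\Pi$.

*(2) An elementary inequality.* For $0\le x<1$,
$$e^x\le1+\frac{x}{\sqrt{1-x}}. \tag{13}$$
Indeed, for $n\ge0$ the coefficient of $x^{n+1}$ on the right is $\prod_{j=1}^n\frac{2j-1}{2j}\ge2^{-n}\ge1/(n+1)!$.

*(3) The converse.* Take any profile and put $\phi_i=\gamma_{i,2}/(1+\gamma_{i,2})$. By (2) and (7),
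$$u_i\le\tfrac12\gamma_{i,1}\phi_i\le(1+o(1))\frac{\beta a_i\phi_i}{2\Lambda_1}. \tag{14}$$
Let $\mathcal S=\{i:\gamma_{i,2}\ge N^{-3}\}$. The other links contribute at most $7\ell/N^2$ to $\sum_ia_i\phi_i$, so we may assume that $\mathcal S$ is nonempty. Apply Lemma 1 with
$$w_i=\phi_i,\qquad z_i=\phi_i\gamma_{i,2}=\frac{\phi_i^2}{1-\phi_i}.$$
These lie in the required ranges because $N^{-3}\le\gamma_{i,2}\le q_ib_i\le N^3$.

Suppose $\phi_i\ge\phi_j$. By concavity of the logarithm and (13), the term of this pair in (4) satisfies
$$\phi_j\ln\Big(1+\frac{K_{ij}\phi_i}{\sqrt{(1-\phi_i)(1-\phi_j)}}\Big)\ge K_{ij}\phi_j\ln\Big(1+\frac{\phi_i}{\sqrt{1-\phi_i}}\Big)\ge K_{ij}\phi_i\phi_j .$$
Put $\Phi=\sum_{i\in\mathcal S}\phi_i$. By (8), the pair terms sum to at least $\Lambda_2\Phi^2/(\beta^2N)-\Phi$. The terms containing $b_i$ on the two sides of (4) cancel, up to $7\ell(e^{2/\ell}-1)\Phi=O(\Phi)$. Hence, for a constant $C'$,
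$$\sum_{i\in\mathcal S}a_i\phi_i\le\Phi\Big(\ln\frac N\Phi+C'\ln\ell\Big)-\frac{\Lambda_2\Phi^2}{\beta^2N}+7\ell .$$
Set $y=\Lambda_2\Phi/N$ and $L=\ln\Lambda_2+C'\ln\ell\sim\ln\Lambda_2$. The right side equals
$$\frac N{\Lambda_2}\Big(yL-\frac{y^2}{\beta^2}-y\ln y\Big)+7\ell\le\frac N{\Lambda_2}\Big(\frac{\beta^2L^2}4+1\Big)+7\ell .$$
The function $(\ln^2x)/x$ decreases for $x\ge e^2$, so $(N/\Lambda_2)\ln^2\Lambda_2\ge\ell^2$. The term $7\ell$ is therefore negligible. With (14), we typically have
$$\max_{\boldsymbol\rho}\sum_iu_i^{AF}\le(\beta^3+o(1))\frac{N\ln^2\Lambda_2}{8\Lambda_1\Lambda_2}. \tag{15}$$
Since $\nu_i\le\Lambda_1\Lambda_2$, this proves the upper bound on $\Pi$. For $\beta=1$ it matches part (1). ∎

### D. Proof of Propositions 2 and 4 and the DF Part of Proposition 3

Parts (1)–(3) concern a regular hybrid network. Let $\chi_i$ be the indicator that relay $i$ uses DF, and let $t$ be as in (5). The pure DF statements for regular networks follow by taking $\theta=1$, for which (5) gives $s=e^c-1$.

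*(1) Comparison with a constant interference level.* Let the admission indicators be either $\alpha_i=1$ for all $i$, or $\alpha_i=\chi_i\mathbf 1\{b_i\ge t\}$. Fix any $s>0$, not necessarily the solution of (5), and put $V_s=B\Lambda_1^2/s$.

Consider the best response of link $i$ when $W_i+1=V_s$. By (6), $\gamma_{i,2}\sim\rho_isb_i/\Lambda_1$. For an AF link, (3) gives $\rho_i\sim1$, because $Z_i/V_s=o(1)$.

A DF link equates its two SINRs, so (7) gives $\rho_i\le(1+o(1))a_i/(sb_i)$. Moreover, either $\rho_i\ge1-\Lambda_1^{-1/2}$, or (7) gives $\rho_i\sim a_i/(sb_i)$. In both cases,
$$\rho_i\sim\min\Big(1,\frac{a_i}{sb_i}\Big),\qquad u_i\sim\frac{\min(a_i,sb_i)}{2\Lambda_1}. \tag{16}$$

Let $\boldsymbol\rho^s$ consist of these responses for the admitted links and zeros for the others. By (6) and Lemma 2, typically
$$W_i(\boldsymbol\rho^s)+1\sim\frac{\Delta(s)}cV_s,\qquad \Delta(s)=\mathbb E\Big[\alpha_1\Big((1-\chi_1)s+\chi_1\min\Big(s,\frac{a_1}{b_1}\Big)\Big)\Big].$$

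Suppose $\Delta(s)<c$. For large $N$, every link has $W_i(\boldsymbol\rho^s)+1\le V_s$, so the best response to $\boldsymbol\rho^s$ is componentwise at most $\boldsymbol\rho^s$. By Theorem 1, the iterates from $\boldsymbol\rho^s$ decrease to the equilibrium. Thus $W_i+1\le V_s$ at the equilibrium as well.

The best rate available to a link is nonincreasing in $W_i$. Hence the rate in (16) is an asymptotic lower bound on the equilibrium rate of every admitted DF link. If $\Delta(s)>c$, the inequalities reverse and it is an asymptotic upper bound.

*(2) The two equilibria.* We have $\Pr\{a_1/b_1>x\}=1/(1+x)$ and $\mathbb E\min(a_1,sb_1)=s/(1+s)$.

If all links are admitted, then $\Delta(s)=(1-\theta)s+\theta\ln(1+s)$. This function is continuous and increases strictly from $0$ to $\infty$. Apply part (1) with fixed values of $s$ on either side of the solution of (5). Let $N\to\infty$, and then let both values approach that solution. This gives the claimed expression for the mean total rate of the DF links.

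The SINRs in (1) do not depend on the protocols. By (15), the AF links therefore contribute $o(N/\Lambda_1)$ under every profile. This proves the formula for $\bar U_{NE}$.

With the admission test, every finite $s$ satisfies
$$\Delta(s)<\theta\,\mathbb E\Big[\frac{a_1}{b_1}\mathbf 1\{b_1\ge t\}\Big]=\theta E_1(t)=c .$$
The mean sum-rate is thus at least
$$(1-o(1))\frac{\theta N}{2\Lambda_1}\,\mathbb E\big[\min(a_1,sb_1)\mathbf 1\{b_1\ge t\}\big].$$
Letting $s\to\infty$ after $N\to\infty$ gives the lower bound $(1-o(1))\theta Ne^{-t}/(2\Lambda_1)$.

*(3) The converse.* Take any profile and put $x_i=\chi_i\min(a_i,\Lambda_1\gamma_{i,2})$. By (7), a DF link has $u_i\le(1+o(1))x_i/(2\Lambda_1)$. Fix $M>0$ and let
$$\mathcal S=\{i:x_i\ge1/N,\ a_i\le Mb_i\}.$$
Put $y_i=x_i/b_i$ on $\mathcal S$ and $y_i=0$ elsewhere. Let $\bar y=\frac1N\sum_iy_i$.

We claim that $\bar y\le c+o(1)$. This is trivial if $\mathcal S$ is empty. On $\mathcal S$ we have
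$$\frac1{7\ell N}\le y_i\le M,\qquad \gamma_{i,2}\ge\frac{y_ib_i}{\Lambda_1}\ge N^{-2}.$$
Lemma 1 therefore applies with $w_i=1$ and $z_i=y_i^2/\ell$. Drop the first sum in (4) and use $\ln(1+x)\ge x/(1+x)$ to obtain
$$\frac1{\ell+M^2}\sum_{i\ne j}K_{ij}y_iy_j\le e^{2/\ell}\frac{\Lambda_1N\bar y}{\ell}+O(N\ln\ell).$$
By (8), the sum on the left is at least $\Lambda_2N\bar y^2-M^2N$. Since $\ell\ln\ell=o(\Lambda_2)$, we get $\bar y^2\le(c+o(1))\bar y+o(1)$. This proves the claim.

For $i\in\mathcal S$,
$$x_i=ty_i+x_i(1-t/b_i)\le ty_i+\chi_ia_i(1-t/b_i)^+.$$
Hence, typically, every profile satisfies
$$\sum_ix_i\le tN(c+o(1))+\sum_i\chi_ia_i(1-t/b_i)^++\sum_ia_i\mathbf 1\{a_i>Mb_i\}+1 .$$
The right side does not depend on the profile. We have $\mathbb E(1-t/b_1)^+=e^{-t}-tE_1(t)$ and $\theta E_1(t)=c$, so its mean is
$$N\big(\theta e^{-t}+\mathbb E[a_1\mathbf 1\{a_1>Mb_1\}]+o(1)\big).$$
Let $N\to\infty$ and then $M\to\infty$. Adding the negligible AF contribution gives $\bar U_{OPT}\le(1+o(1))\theta Ne^{-t}/(2\Lambda_1)$, which matches part (2).

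*(4) Irregular DF networks.* By (11) with $p=1$, typically $W_i\le(1+o(1))B\nu_i$ for every profile. At the NE, link $i$ does at least as well as it would by choosing $\rho_i=1-\Lambda_1^{-1/2}$. Thus
$$u_i(\boldsymbol\rho^*)\ge\frac{1-o(1)}2\min\Big(\frac{a_i}{r_i},\frac{r_ib_i}{\nu_i}\Big).$$
The minimum has mean $1/(r_i+\nu_i/r_i)$. On the other hand, (7) gives $\bar U_{OPT}\le(1+o(1))\sum_i1/(2r_i)$. Consequently,
$$\Pi\le(1+o(1))\Big(1+\max_i\frac{\nu_i}{r_i^2}\Big).$$
In general, $\nu_i/r_i^2\le\beta^2\Lambda_2/\Lambda_1$. If $F=K$, then $\nu_i\le\Lambda_1r_i$, so $\nu_i/r_i^2\le\beta$. ∎

### E. Proof of Corollary 1

Apply Lemma 2 with $f_j=\rho_jK_{ij}r_j/\Lambda_1$ for $j\neq i$. Typically $W_i\sim B\nu_i/2$, and so $\gamma_{i,2}\sim2\rho_ir_ib_i/\nu_i$. Whenever $\rho_i\le1-\Lambda_1^{-1/2}$, (7) gives
$$u_i^{AF}\sim\frac{\rho_ia_ib_i}{\nu_i},\qquad u_i^{DF}\sim\frac{\min(a_i,2c\rho_ib_i)}{2\Lambda_1},$$
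where the second formula assumes regularity.

For larger $\rho_i$, the same expressions are asymptotic upper bounds. That event has probability $o(1)$ and is independent of the channels, so it changes the means by a relative $o(1)$.

The first expression has mean $1/(2\nu_i)$. The numerator of the second has mean
$$\int_0^1\frac{2c\rho}{1+2c\rho}\,d\rho=1-\frac{\ln(1+2c)}{2c}.$$
Summing over the links proves both statements. ∎
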